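# DISTRIBUTION-FREE CHANCE-CONSTRAINED SETS OF GUARANTEED SIZE: NEARLY LINEAR SAMPLES AT A FIXED MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex approximation to the chance-constrained set $S(\varepsilon)=\{x\in R^n \mid \Pr[Ax>B]\le\varepsilon\}$ is constructed from independent observations of $(A,B)$, whose distribution is arbitrary. With confidence $1-\delta$, the resulting polyhedron lies in $S(\varepsilon)$. It also contains every $x$ whose slack $B-Ax$ falls in some interval $[\gamma\rho,\rho]$, $\rho>0$, with probability at least $1-\varepsilon/\kappa$. When $A\ge0$ and $B=1$, it therefore contains the nonnegative part of $S(\varepsilon/\kappa)$ contracted by the factor $1-\gamma$. Here $\kappa=O(n+\sqrt n/\gamma)$, and the number of observations is $n/(\gamma\varepsilon)$ up to constant and logarithmic factors.

Lower bounds are proved for all methods with a convex output, when $\varepsilon\le1/8$, $\delta\le1/4$ and $n$ is large. For $1/n\le\gamma\le1/4$ and $\kappa$ polynomial in $n$, the sample size is optimal up to logarithmic factors. For fixed $\varepsilon,\delta,\gamma$ and $\kappa=cn$, the nonnegative problem has no solution if $c<1$, and its optimal sample size is $\Theta(n\log n)$ if $c>1$.

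## CHAPTER I

## INTRODUCTION

Suppose that in the linear program

$$\text{maximize } cx\quad\text{subject to}\quad A_l x\le B_l,\ \ l=1,\dots,L,\qquad x\ge0, \tag{1.1}$$

the constraint coefficients are random and are known only through independent observations. Following Charnes, Cooper and Symonds [1], each constraint is required to hold with a stated probability. The constraints can be treated separately and the resulting sets intersected, with the failure probabilities added. The index $l$ is therefore dropped.

### Chance-Constraints and Their Approximation

For a risk level $\varepsilon$, put

$$S(\varepsilon)=\{x\in R^n\mid \Pr[Ax>B]\le\varepsilon\},\qquad S_+(\varepsilon)=\{x\in S(\varepsilon)\mid x\ge0\}. \tag{1.2}$$

These sets are unknown and need not be convex. Allen and Braswell [2] enclose a fraction $1-\varepsilon$ of the population in a sample-based sphere and impose the constraint at every point of that sphere. Their Theorem 3.2 identifies the resulting convex set. It lies in $S(\varepsilon)$ with confidence $1-\delta$ once $\ln\delta/\ln(1-\varepsilon)$ observations are available. Its size is examined only by simulation.

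Later methods adapt the set to the data. Hong, Huang and Lam [3] learn the shape of the tolerance region, and Mammarella et al. [4] rescale a set chosen in the decision space. Both keep a calibration sample size independent of $n$. The polyhedron defined by all the observed constraints lies in $S(\varepsilon)$ after about $(n/\varepsilon)\ln(1/\varepsilon)$ observations [5]. Bertsimas, Gupta and Kallus [6] derive uncertainty sets from hypothesis tests. The conditional value-at-risk (CVaR) constraint [7,8] is another convex inner approximation. Chen and Jiang [9] tighten it by rescaling the observations, and show that the best rescaling is NP-hard to find. Guarantees for optimal solutions of sampled programs are given by Campi and Garatti [10], and margin-based feasibility bounds by Lauer [11].

### Motivation and Objective

For arbitrary distributions, these results do not guarantee that the convex set retains the decisions of low risk. Such a guarantee would make one set serve for all objective functions.

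The set of points violating at most $k$ observed constraints [12] can be bounded from both sides, but it is not convex. Its convex hull is the natural benchmark. To make the hull contain all of $S(\varepsilon/\kappa)$, the standard uniform estimates require $k$ of order at least $n$. Carathéodory's theorem then allows a point of the hull to violate $(n+1)k$ observations. This route gives $\kappa$ of order $n$ from about $n^2/\varepsilon$ observations, and it supplies no compact description of the set. A similar quadratic count appears in recent sampling bounds for centerpoints [13, Theorem 1(b)].

The purpose of this report is to show that a fixed margin reduces the sample size to nearly linear, and to determine the cost of the margin. For $0<\gamma\le1$ define

$$S(\theta,\gamma)=\{x\mid \Pr[\gamma\rho\le B-Ax\le\rho]\ge1-\theta\ \text{ for some }\rho>0\}. \tag{1.3}$$

The scale $\rho$ may depend on $x$ and need not be known. Theorem 3.1 gives a polyhedron $S_P$ for which, with confidence $1-\delta$,

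$$S(\varepsilon/\kappa,\gamma)\subset S_P\subset S(\varepsilon). \tag{1.4}$$

No moments, bounds or densities are assumed. For nonnegative coefficients, the case simulated in [2], the left side contains $(1-\gamma)S_+(\varepsilon/\kappa)$. The sample size grows with $n$, unlike that of [2]. Chapter IV shows that this is unavoidable, and that the method of [2] cannot give (1.4) in general, whatever its sample size.

## CHAPTER II

## DISTRIBUTION-FREE TOLERANCE REGIONS OF GUARANTEED WIDTH

This chapter constructs a tolerance region that is narrow in every direction in which nearly all of the population is narrow. A single cut is analyzed first. Cuts are then applied in succession, as in Tukey's construction [14].

### Definitions and Preliminary Results

Let $\mu$ be any probability distribution on $R^d$. The symbol $\preceq$ denotes the positive semidefinite order. For $\Sigma\succeq0$ put

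$$w_\Sigma(a)=\max\{w\in[0,1]\mid w\,aa^T\preceq\Sigma\},$$

$$E(\Sigma)=\{a\mid aa^T\preceq\Sigma\}=\{\Sigma^{1/2}u\mid |u|\le1\}.$$

For positive definite $\Sigma$, $w_\Sigma(a)=\min\{1,1/(a^T\Sigma^{-1}a)\}$. Two properties follow from the definition.

**Property 1:** $w_\Sigma(a)$ is nondecreasing in $\Sigma$, and $w_{c\Sigma}(a)\le c\,w_\Sigma(a)$ for $c\ge1$.

**Property 2:** If $\Sigma_k$ decreases to $\Sigma$, then $w_{\Sigma_k}(a)$ decreases to $w_\Sigma(a)$ and $E(\Sigma_k)$ decreases to $E(\Sigma)$.

These are the weights of an M-estimator of scatter [15]. Cohen et al. [16] use such reweighting to bound leverage scores while altering few rows, and Dunagan and Vempala [17] study the related removal of outliers. The connection between normalizations of this kind and halfspace depth is due to Cherapanamjeri [18]; see also [13]. The step needed here is a comparison of sample and population solutions that holds for every distribution.

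The matrix Chernoff inequalities [19, Theorem 1.1] will be used. Let $X_i$ be independent random matrices of order at most $d$, with $0\preceq X_i\preceq\tau I$. Let $X=\sum X_i$ and $0<\eta\le1$. Then

$$\mathbb EX\succeq mI\ \Rightarrow\ \Pr[\lambda_{\min}(X)\le(1-\eta)m]\le d\,e^{-\eta^2m/(2\tau)}, \tag{2.1}$$

$$\mathbb EX\preceq mI\ \Rightarrow\ \Pr[\lambda_{\max}(X)\ge(1+\eta)m]\le d\,e^{-\eta^2m/(3\tau)}. \tag{2.2}$$

The form (2.2) is obtained by adding constant summands until the mean is $mI$.

**Lemma 2.1**

Let $\nu$ be a finite measure on $R^d$, and let $F_\nu(\Sigma)=\int w_\Sigma(a)\,aa^T\,d\nu$. There is a decreasing sequence of positive definite matrices satisfying

$$\Gamma_k=k^{-1}I+F_\nu(\Gamma_k),\qquad k\ge1. \tag{2.3}$$

Its limit $\Gamma$ satisfies $\Gamma=F_\nu(\Gamma)$ and $\nu(R^d\setminus E(\Gamma))\le d$. Moreover, if $\nu\{a\mid |a\cdot y|>1\}\le b<1$, then

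$$y^T\Gamma y\le\nu(R^d)/(1-b). \tag{2.4}$$

**Proof**

The map $F_\nu$ is monotone, and $F_\nu(\Sigma)\preceq\nu(R^d)\Sigma$. By Property 2 and dominated convergence, it is continuous along decreasing sequences. Also

$$\operatorname{tr}F_\nu(sI)=\int\min\{|a|^2,s\}\,d\nu=o(s)\qquad(s\to\infty).$$

Hence $\Gamma_0=sI$ satisfies $I+F_\nu(\Gamma_0)\preceq\Gamma_0$ for large $s$.

Inductively, $k^{-1}I+F_\nu(\Gamma_{k-1})\preceq\Gamma_{k-1}$. Iterating $\Sigma\mapsto k^{-1}I+F_\nu(\Sigma)$ from $\Gamma_{k-1}$ gives a decreasing sequence, whose limit $\Gamma_k$ solves (2.3). Letting $k\to\infty$ gives $\Gamma=F_\nu(\Gamma)$.

Multiply (2.3) by $\Gamma_k^{-1}$ and take traces:

$$d\ge\int\min\{a^T\Gamma_k^{-1}a,1\}\,d\nu\ge\nu(R^d\setminus E(\Gamma_k)).$$

The bound passes to $\Gamma$ by Property 2.

Finally, $w_\Gamma(a)(a\cdot y)^2$ is always at most $y^T\Gamma y$, and it is at most $1$ where $|a\cdot y|\le1$. Integration gives $y^T\Gamma y\le\nu(R^d)+b\,y^T\Gamma y$, which is (2.4). ∎

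### Construction of a Single Cut

Fix $0<\eta\le1/6$ and $q>0$. Let $U$ be a Borel set with $\mu(U)\le2q$, representing the part of the space not yet covered. Draw $a_1,\dots,a_M$ independently from $\mu$, and put

$$\lambda=\frac{d}{(1-\eta)q},\qquad \hat F(\Sigma)=\frac\lambda M\sum_{a_i\in U}w_\Sigma(a_i)\,a_ia_i^T .$$

The iterates of $\hat F$, started at $(\lambda/M)\sum_{a_i\in U}a_ia_i^T$, decrease to a fixed point $\hat\Sigma$. By induction, any $\Sigma$ with $0\preceq\Sigma\preceq\hat F(\Sigma)$ lies below every iterate. Thus

$$0\preceq\Sigma\preceq\hat F(\Sigma)\ \Rightarrow\ \Sigma\preceq\hat\Sigma. \tag{2.5}$$

In particular, $\hat\Sigma$ is the unique optimal matrix of the semidefinite program

$$\text{maximize }\operatorname{tr}\Sigma\quad\text{subject to}\quad \Sigma=\frac\lambda M\sum_{a_i\in U}w_ia_ia_i^T,\quad 0\le w_i\le1,\quad w_ia_ia_i^T\preceq\Sigma . \tag{2.6}$$

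The cut removes the ellipsoid $E(\hat\Sigma)$ from $U$.

**Lemma 2.2**

With probability at least $1-2d\exp(-\eta^2M/(4\lambda))$, both of the following hold.

1. $\mu(U\setminus E(\hat\Sigma))\le q$.
2. $y^T\hat\Sigma y\le4d/\eta$ for every $y$ with $\mu\{|a\cdot y|>1\}\le(1-3\eta)q/d$.

**Proof**

The sample solution will be enclosed between two nonrandom matrices, so concentration is needed only at fixed arguments. Each summand of $\hat F(\Sigma)$ lies between $0$ and $(\lambda/M)\Sigma$. Write $\mu_U$ for the restriction of $\mu$ to $U$.

(Coverage)

Apply Lemma 2.1 to $\nu=(1-\eta)\lambda\mu_U=(d/q)\mu_U$, and call the limit $\Gamma^-$. Then

$$\mu(U\setminus E(\Gamma^-))\le q,\qquad \mathbb E\hat F(\Gamma^-)=\Gamma^-/(1-\eta).$$

It suffices to show $\Gamma^-\preceq\hat\Sigma$, which is trivial if $\Gamma^-=0$. Otherwise restrict to the range of $\Gamma^-$, which contains the range of every summand, and normalize $\Gamma^-$ to the identity. Inequality (2.1), with $\tau=\lambda/M$ and $m=1/(1-\eta)$, gives $\hat F(\Gamma^-)\succeq\Gamma^-$ except with probability at most $d\exp(-\eta^2M/(2\lambda))$. Now use (2.5).

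(Width)

Apply Lemma 2.1 to $\nu=(1+\eta)\lambda\mu_U$, obtaining a sequence $\Gamma_k$ with limit $\Gamma^+$. Then $\mathbb E\hat F(\Gamma_k)\preceq\Gamma_k/(1+\eta)$. For each fixed $k$, (2.2) gives the strict inequality $\hat F(\Gamma_k)\prec\Gamma_k$ except with probability at most $d\exp(-\eta^2M/(4\lambda))$.

On this event, let $c$ be the least number with $\hat\Sigma\preceq c\Gamma_k$. If $c>1$, Property 1 gives

$$\hat\Sigma=\hat F(\hat\Sigma)\preceq\hat F(c\Gamma_k)\preceq c\hat F(\Gamma_k)\prec c\Gamma_k,$$

contrary to the choice of $c$. Hence $\hat\Sigma\preceq\Gamma_k$.

The events $\{\hat\Sigma\preceq\Gamma_k\}$ decrease with $k$. Their intersection $\{\hat\Sigma\preceq\Gamma^+\}$ therefore obeys the same probability bound. For $y$ as in the statement,

$$\nu\{|a\cdot y|>1\}\le\frac{(1+\eta)(1-3\eta)}{1-\eta}\le1-\eta,\qquad \nu(R^d)\le\frac{2d(1+\eta)}{1-\eta}\le4d.$$

Inequality (2.4) completes the proof. ∎

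### Construction of the Tolerance Region

Let $0<p<1$, $0<\delta_0<1$ and $J=\lceil\log_2(1/p)\rceil$. Start with $U_1=R^d$. For $j=1,\dots,J$, make a cut with $U=U_j$ and $q=q_j=2^{J-j}p$, using a fresh sample of size

$$M_j=\left\lceil\frac{4d}{(1-\eta)\eta^2q_j}\ln\frac{2dJ}{\delta_0}\right\rceil .$$

Call the resulting matrix $\Sigma_j$, and put $U_{j+1}=U_j\setminus E(\Sigma_j)$. The tolerance region is

$$T=E(\Sigma_1)\cup\dots\cup E(\Sigma_J). \tag{2.7}$$

**Theorem 2.1**

The construction uses at most $11d\ln(2dJ/\delta_0)/(\eta^2p)$ observations. For every $\mu$, with probability at least $1-\delta_0$, $\mu(T)\ge1-p$ and

$$\max_j\,y^T\Sigma_jy\le4d/\eta\quad\text{whenever}\quad\mu\{|a\cdot y|>1\}\le(1-3\eta)p/d. \tag{2.8}$$

On this event, $T\subset2\sqrt{d/\eta}\,K$ for every closed convex set $K=-K$ with $\mu(K)\ge1-(1-3\eta)p/d$.

**Proof**

The sample count follows from $\sum1/q_j\le2/p$, $\eta\le1/6$ and $J\le1/p$.

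Initially $\mu(U_1)=1\le2q_1$. Condition on the earlier samples and suppose $\mu(U_j)\le2q_j$. The conclusions of Lemma 2.2 then fail with probability at most $\delta_0/J$. When they hold, $\mu(U_{j+1})\le q_j$, which is the hypothesis for the next cut. Since $q_j\ge q_J=p$, the coverage statement and (2.8) follow.

For $a\in E(\Sigma_j)$ one has $(a\cdot y)^2\le y^T\Sigma_jy$. The last assertion follows because $K$ is the intersection of the slabs $\{|a\cdot y|\le1\}$ that contain it. ∎

Gao et al. [20,21] construct confidence sets that compete in volume with balls or well-conditioned ellipsoids of slightly larger coverage. Theorem 2.1 demands a larger gap in coverage. In return it gives inclusion, needs no conditioning assumption, and uses a sample nearly linear in $d$.

## CHAPTER III

## DISTRIBUTION-FREE CONSTRAINT SETS OF GUARANTEED SIZE

In this chapter the tolerance region is used to select the observations that enter a CVaR constraint. The constraint is not imposed at every point of the region, and this avoids the loss of a factor $\sqrt d$ in the size of the set.

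### Constructing the Set

Put $d=n+1$, $a=(A,-B)^T$ and $\bar x=(x,1)$, so that $a\cdot\bar x=Ax-B$. Let $\mu$ be the distribution of $a$, and write $z_+=\max\{z,0\}$. Fix $0<\varepsilon,\delta\le1/2$ and $0<\eta\le1/6$.

1. Construct the region (2.7) with $p=(1-3\eta)\varepsilon$ and $\delta_0=\delta/5$. As before, $J=\lceil\log_2(1/p)\rceil$.

2. Draw a fresh sample $a_1,\dots,a_N$, and put

$$S_P=\Big\{x\ \Big|\ \sum_{a_i\in T}(a_i\cdot\bar x+t)_+\le\eta\varepsilon Nt\ \text{ for some }t\ge0\Big\}. \tag{3.1}$$

Replacing each positive part by a new variable describes $S_P$ by linear inequalities in at most $N+1$ additional variables. Thus (1.1) remains a linear program.

**Theorem 3.1**

Let $0<\gamma\le1$, and suppose that

$$N\ge\frac{160\,d\sqrt J}{\gamma\eta^2\varepsilon}\ln\frac{20N}{\delta},\qquad \kappa\ge\max\left\{\frac{d}{(1-3\eta)^2},\ \frac{48\sqrt d}{\gamma\eta^{3/2}}\right\}. \tag{3.2}$$

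Then for every distribution of $(A,B)$, with probability at least $1-\delta$,

$$S(\varepsilon/\kappa,\gamma)\subset S_P\subset S(\varepsilon).$$

With the least admissible $N$, the total number of observations in the two steps is

$$O\!\left(\frac{n\sqrt{\ln(1/\varepsilon)}}{\gamma\eta^2\varepsilon}\,\ln\frac{n}{\gamma\eta\varepsilon\delta}\right).$$

### Two Counting Estimates

Put $\ell=\ln(20N/\delta)$, and let $\hat\mu$ be the empirical distribution of the second sample. The halfspaces $G=\{a\mid a\cdot y>b\}$ cut out at most $(2N+1)^{d+1}$ subsets of any $2N$ points. The relative Vapnik–Chervonenkis inequalities [22, Theorem 5.1] state that each of

$$\mu(G)-\hat\mu(G)\le2\sqrt{\mu(G)H/N},\qquad \hat\mu(G)-\mu(G)\le2\sqrt{\hat\mu(G)H/N} \tag{3.3}$$

holds for all such $G$ with probability at least $1-\delta/5$, where

$$H=(d+1)\ln(2N+1)+\ln(20/\delta)\le2d\ell .$$

Since $2\sqrt{\hat\mu(G)H/N}\le\hat\mu(G)/2+2H/N$, the second inequality implies

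$$N\hat\mu(G)\le2N\mu(G)+8d\ell. \tag{3.4}$$

Estimate (3.4) allows a decision of very low risk to violate about $d\ell$ observations. The next estimate shows that few of these violations can be large. It is a form of the PAC-Bayesian margin bound [23,24], and is proved in the Appendix.

**Lemma 3.1**

Let $u,u_1,\dots,u_N$, with $N\ge2$, be independent and identically distributed in the unit ball of $R^d$. Fix $s>0$. With probability at least $1-\delta'$, every $v\in R^d$ satisfies

$$\#\{i\mid u_i\cdot v>s\}\le4N\Pr[u\cdot v>0]+4+\frac{8|v|^2\ln N}{s^2}+2\ln\frac1{\delta'}.$$

### Proof of Theorem 3.1

Condition on a first sample for which the conclusions of Theorem 2.1 hold. Put

$$R=2\sqrt{d/\eta},\qquad s_0=\min\{R,\,2\sqrt{J/\eta}\}\ge1,\qquad s_k=2^ks_0,\qquad Q=\{k\ge0\mid s_k<R\}.$$

Then $|Q|\le d$ and $\sum_{k\in Q}s_k\le2R$. If $Q$ is not empty, then $s_0^2=4J/\eta$.

Let $\Sigma=\Sigma_1+\dots+\Sigma_J$, so that $T\subset E(\Sigma)$. For $a\in T$, let $u(a)$ be the shortest solution of $\Sigma^{1/2}u=a$. For $a\notin T$, let $u(a)=0$. In both cases $|u(a)|\le1$.

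By the scalar case of (2.2), and since $p\ge\varepsilon/2$,

$$\#\{i\mid a_i\notin T\}\le(1+\eta)pN \tag{3.5}$$

except with probability at most $e^{-\eta^2\varepsilon N/6}\le\delta/5$. Apply Lemma 3.1 to the vectors $u(a_i)$ at each level $s_k$, $k\in Q$, with $\delta'=\delta/(5d)$. The total failure probability of these applications, Theorem 2.1, (3.3) and (3.5) is at most $\delta$. Assume that none fails.

(Upper inclusion)

Let $x\in S_P$, with multiplier $t$, and let $G=\{a\mid a\cdot\bar x>0\}$. If $t=0$, no observation lies in $T\cap G$. If $t>0$, each observation in $T\cap G$ contributes more than $t$ to the sum in (3.1), so there are at most $\eta\varepsilon N$ of them. By (3.5),

$$\hat\mu(G)\le(1+\eta)p+\eta\varepsilon\le(1-\eta)\varepsilon .$$

If $\mu(G)>\varepsilon$, then (3.3) gives $\eta\mu(G)<2\sqrt{\mu(G)H/N}$. Hence $\mu(G)<8d\ell/(\eta^2N)<\varepsilon$, a contradiction. Thus $x\in S(\varepsilon)$.

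(Lower inclusion)

Put $\theta=\varepsilon/\kappa$, so that $\theta\le(1-3\eta)p/d$. Let $x\in S(\theta,\gamma)$, with scale $\rho$, and put $y=\bar x/\rho$. By (1.3),

$$\mu\{|a\cdot y|>1\}\le\theta,\qquad\mu\{a\cdot y>-\gamma\}\le\theta .$$

By (2.8), $|a\cdot y|\le R$ on $T$, and $v=\Sigma^{1/2}y$ satisfies $|v|^2\le4dJ/\eta$. The product $u(a)\cdot v$ equals $a\cdot y$ on $T$ and vanishes elsewhere, so it is positive with probability at most $\theta$. Estimate (3.4) and Lemma 3.1 now give

$$\#\{i\mid a_i\cdot y>-\gamma\}\le2\theta N+8d\ell,$$

$$\#\{i\mid a_i\in T,\ a_i\cdot y>s_k\}\le4\theta N+4\ell+8d\ell\,4^{-k}\qquad(k\in Q).$$

The second line uses $4+2\ln(5d/\delta)\le4\ell$ and $s_k^2=4^{k+1}J/\eta$.

Every real $z\le R$ satisfies

$$(z+\gamma)_+\le2s_0\,\mathbf 1[z>-\gamma]+\sum_{k\in Q}s_k\,\mathbf 1[z>s_k].$$

For $z\le s_0$ this follows from $\gamma\le1\le s_0$. For $s_m<z\le s_{m+1}$ the right side equals $s_{m+1}+s_0$.

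Summing over the observations in $T$,

$$\begin{aligned}
\sum_{a_i\in T}(a_i\cdot y+\gamma)_+&\le2s_0(2\theta N+8d\ell)+2R(4\theta N+4\ell)+16s_0d\ell\\
&\le12R\theta N+32s_0d\ell+8R\ell\\
&\le12R\theta N+80d\ell\sqrt{J/\eta}.
\end{aligned}$$

By (3.2), each of the last two terms is at most $\gamma\eta\varepsilon N/2$. Multiplication by $\rho$ shows that $x$ satisfies (3.1) with $t=\gamma\rho$. ∎

### Nonnegative and Symmetric Coefficients

In two common cases the margin amounts to a contraction toward the origin. If $B>0$ is random, the construction is applied to $A/B$ with right side $1$.

**Corollary 3.1**

Let $B=1$ and $\gamma<1$. On the event of Theorem 3.1, the following hold.

1. If $A\ge0$ almost surely, then
$$(1-\gamma)S_+(\varepsilon/\kappa)\subset S_P\subset S(\varepsilon). \tag{3.6}$$
Hence, for all objective vectors $c$ at once,
$$\sup\{cx\mid x\in S_P,\ x\ge0\}\ge(1-\gamma)\sup\{cx\mid x\in S_+(\varepsilon/\kappa)\}.$$

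2. If $A$ and $-A$ have the same distribution and $\gamma\le1/2$, then
$$(1-2\gamma)S(\varepsilon/(2\kappa))\subset S_P\subset S(\varepsilon).$$

**Proof**

In the first case, a point $x\in S_+(\varepsilon/\kappa)$ has $0\le Ax\le1$ with probability at least $1-\varepsilon/\kappa$. The slack of $(1-\gamma)x$ then lies in $[\gamma,1]$.

In the second case, a point $x\in S(\varepsilon/(2\kappa))$ has $|Ax|\le1$ with probability at least $1-\varepsilon/\kappa$. The slack of $(1-2\gamma)x$ then lies in $[2\gamma,2]$. ∎

## CHAPTER IV

## LOWER BOUNDS AND COMPARATIVE RESULTS

This chapter compares $S_P$ first with all possible convex sets, and then with the sets produced by earlier methods.

### Notation and Assumptions

Let $B=1$, $\kappa\ge1$ and $0<\gamma<1$. A *procedure* is any rule, possibly randomized, that maps $N$ observations of $A$ to a convex set $\hat S$. No limit is placed on its computation. The procedure *succeeds* if

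$$(1-\gamma)S_+(\varepsilon/\kappa)\subset\hat S\subset S(\varepsilon). \tag{4.1}$$

It is *admissible* if it succeeds with probability at least $3/4$ for every distribution of $A\ge0$. Since (1.4) implies (4.1), the bounds below also apply to the general problem. Unit vectors are written $e_j$.

### The Risk Factor

**Theorem 4.1**

If $\varepsilon\le1/2$ and $\kappa<n$, no procedure is admissible, whatever the sample size.

**Proof**

This is the familiar simplex example. Put $k=\lfloor\kappa\rfloor+1\le n$. Let $A=e_j$ with probability $\varepsilon/\kappa$ for each $j\le k$, and let $A=0$ otherwise. Each nonnegative coordinate axis lies in $S_+(\varepsilon/\kappa)$. A convex set satisfying (4.1) therefore contains the points $2ke_j$, $j\le k$, and their average. The average has risk $k\varepsilon/\kappa>\varepsilon$. ∎

### The Sample Size

**Theorem 4.2**

Let $\varepsilon\le1/8$, $\gamma\le1/4$, $r=2\lceil\log_2(8\kappa)\rceil$ and $n\ge16r$. Every admissible procedure has

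$$N\ge\frac{n\min\{n,1/\gamma\}}{2^{16}\,r^2\,\varepsilon}.$$

**Proof**

Put

$$g=\min\{\lfloor n/2\rfloor,\lfloor1/(4\gamma)\rfloor\},\qquad m=\lfloor n/(16r)\rfloor,\qquad h=8r.$$

Since $g+mh\le n$, one may choose distinct unit vectors $e_j$ for $j\le g$, and $e_{b,i}$ for $b\le m$, $i\le h$. Call $b$ a *block*. A *key* is a map from $\{1,\dots,m\}$ to $\{1,\dots,h\}$.

Choose keys $f_1,\dots,f_g$ independently and uniformly. They determine the following distribution. With probability $1-8\varepsilon$, $A=0$. Otherwise a type $j\le g$ and blocks $b_1,\dots,b_r$ are drawn independently and uniformly, and

$$A=e_j+\frac1r\sum_{l=1}^r e_{b_l,f_j(b_l)}.$$

For any key $f$, define the test points

$$x^{j,f}=\tfrac12e_j+\sum_b\ \sum_{i\ne f(b)}e_{b,i}.$$

(Many test points must be excluded)

Let $f$ be a uniform key, independent of everything else. Put $W=\{j\mid(1-\gamma)x^{j,f}\in\hat S\}$. Let $\phi_j$ be the fraction of blocks on which $f$ agrees with $f_j$, so that $\mathbb E\phi_j=1/(8r)$.

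If $W$ is not empty, $\hat S$ contains the average $z$ of the points $(1-\gamma)x^{j,f}$, $j\in W$. Suppose an outcome has type $j\in W$, and $f$ disagrees with $f_j$ on all its blocks. Then

$$Az\ge\Big(1-\frac1{4g}\Big)\Big(1+\frac1{2g}\Big)>1.$$

Success therefore implies

$$\varepsilon\ge\frac{8\varepsilon}g\sum_{j\in W}(1-\phi_j)^r\ge\frac{8\varepsilon}g\Big(|W|-r\sum_{j=1}^g\phi_j\Big),$$

and this also holds for empty $W$. Allowing for failure, $\mathbb E|W|/g\le\frac18+\frac18+\frac14$. Hence some fixed $j$ satisfies

$$\Pr[(1-\gamma)x^{j,f}\in\hat S]\le\tfrac12. \tag{4.2}$$

(An indistinguishable test point must be included)

Let $O$ be the set of blocks drawn in the observations of type $j$. Define a key $f'$ to equal $f$ on $O$ and $f_j$ outside $O$. Given the sample and the randomization of the procedure, the values of $f_j$ outside $O$ remain independent and uniform. Thus $f'$ is conditionally uniform, and (4.2) holds with $f'$ in place of $f$.

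Suppose $|O|\le m/8$. A new outcome can violate the constraint at $x^{j,f'}$ only if it has type $j$ and more than half its blocks lie in $O$. The risk of this point is therefore at most

$$8\varepsilon\binom r{r/2}8^{-r/2}\le8\varepsilon\,2^{-r/2}\le\varepsilon/\kappa.$$

On success, $(1-\gamma)x^{j,f'}$ then lies in $\hat S$. It follows that $\frac12\ge\frac34-\Pr[|O|>m/8]$, and so $\mathbb E|O|\ge m/32$.

On the other hand, $\mathbb E|O|\le8\varepsilon rN/g$. Hence $N\ge gm/(256r\varepsilon)$. Finally, $g\ge\min\{n,1/\gamma\}/8$ and $m\ge n/(32r)$. ∎

When $\kappa$ is proportional to $n$, a logarithmic factor is also necessary.

**Theorem 4.3**

Let $\varepsilon\le1/8$ and $\kappa\ge n$, with $n\ge8$ even. Every admissible procedure has

$$N\ge\frac{n\ln(n/6)}{160\,\varepsilon\ln(8\kappa/n)}.$$

**Proof**

Divide the coordinates into $n/2$ pairs. In each pair, independently and uniformly, call one coordinate light and the other heavy. Let $A=e_j$ with probability $\varepsilon/\kappa$ if $j$ is light, and with probability $8\varepsilon/n$ if $j$ is heavy. Let $A=0$ otherwise.

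Put $W=\{j\mid2ne_j\in\hat S\}$. On success, $W$ contains every light coordinate. It contains at most $n/8$ heavy ones, because the average of the points $2ne_j$, $j\in W$, violates the constraint whenever $A=e_j$ with $j\in W$. Thus at least $3n/8$ pairs have exactly one member in $W$, and in every such pair that member is light.

By Markov's inequality, at most $20\varepsilon N$ observations are nonzero, with probability at least $3/4$. In that case at most $n/8$ pairs are observed more than $k=160\varepsilon N/n$ times.

Let $D$ consist of the pairs that are observed at most $k$ times and have exactly one member in $W$. With probability at least $1/2$, $|D|\ge n/4$ and $W$ selects the light member of every pair in $D$.

The probability of $A=0$ does not depend on the assignment, so the likelihood factors over the pairs. Given the sample and the randomization, the assignments in different pairs are therefore independent. In a pair of $D$, either assignment has conditional probability at least $\pi=\frac12(n/(8\kappa))^k$. Hence $\frac12\le(1-\pi)^{n/4}$, which gives $\pi\le3/n$. Thus $(8\kappa/n)^k\ge n/6$, as required. ∎

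For odd $n$, one coordinate may be left unused. Theorems 4.1 through 4.3, together with (3.6), give the following.

**Corollary 4.1**

Let $\varepsilon\le1/8$, and let $n$ be sufficiently large.

1. Let $1/n\le\gamma\le1/4$. Let $\kappa$ satisfy (3.2) with $\eta=1/6$ and be bounded by a fixed polynomial in $n$. The least sample size of an admissible procedure is $n/(\gamma\varepsilon)$, up to factors polynomial in $\ln(n/\varepsilon)$.

2. Fix $\varepsilon$, $\gamma$ and $c>0$, and let $\kappa=cn$. If $c<1$, no procedure is admissible. If $c>1$, the least sample size is $\Theta(n\ln n)$.

For the upper bound in the second statement, choose $\eta$ with $(1-3\eta)^{-2}<c$. Both statements remain valid for any fixed confidence $1-\delta$ with $0<\delta\le1/4$.

### Comparison with Earlier Sets

**Example 4.1**

Let $n=k^2$, and divide the coordinates into $k$ groups of size $k$. Let $A$ have a single $1$ in each group, placed independently and uniformly, and zeros elsewhere.

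For any possible outcome $A_0$, the variable $AA_0^T$ is binomial with parameters $k$ and $1/k$. It reaches a positive integer $t$ with probability at most $1/t!$. Hence $x=A_0^T/t$ lies in $S_+(\varepsilon/\kappa)$ once $t!\ge\kappa/\varepsilon$. However, $sx$ satisfies the constraint for the outcome $A_0$ only if $s\le t/\sqrt n$.

For fixed $\varepsilon$ and polynomial $\kappa$, one can take $t=O(\ln n)$. A set that enforces the constraint for even one possible outcome can therefore contain $sS_+(\varepsilon/\kappa)$ only for $s=O(\ln n/\sqrt n)$. This applies at every sample size to the tolerance-region sets of [2,3] and to the polyhedron of [5]. It also applies to the sets of [4] with positive scale factor. Under (3.2), the set $S_P$ attains $s=1-\gamma$.

**Example 4.2**

Let $\kappa\ge n$. Let $A=e_j$ with probability $\varepsilon/\kappa$ for each $j\le n$, and let $A=0$ otherwise. Every nonnegative coordinate axis lies in $S_+(\varepsilon/\kappa)$.

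Suppose the restriction $a_i\in T$ is omitted from (3.1), which gives the ordinary sample CVaR constraint. If $e_j$ has been observed, feasibility of $se_j$, $s\ge0$, implies $s+N(t-1)\le\eta\varepsilon Nt$, and hence $s\le N$. The ordinary CVaR set then contains no positive multiple of $S_+(\varepsilon/\kappa)$. Thus the tolerance region cannot be dropped from the construction.

## CHAPTER V

## CONCLUSIONS AND EXTENSIONS

The one-sided guarantee of Allen and Braswell has been strengthened to a two-sided guarantee with a margin, for an arbitrary distribution of the coefficients. The new set is obtained from $O(\ln(1/\varepsilon))$ semidefinite programs, and it is described by a number of linear inequalities proportional to the sample size. For nonnegative coefficients, in the ranges of Corollary 4.1, the sample size is optimal up to logarithms. With $\varepsilon$, $\delta$ and $\gamma$ fixed, it has the optimal order $n\ln n$, and the ratio $\kappa/n$ can be brought arbitrarily close to its best value, $1$.

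Several matters are not settled here. For margins below the order $n^{-1/2}$, the factor $\kappa$ in (3.2) exceeds the order $n$. When $\gamma$ or $\varepsilon$ tends to zero, logarithmic gaps remain between the bounds. The programs (2.6) are assumed to be solved exactly, and joint chance-constraints are not treated. The numerical constants are large and have not been optimized, so simulation would be needed to judge the method at moderate sample sizes.

## APPENDIX

## PROOF OF LEMMA 3.1

Put $\sigma^2=s^2/(8\ln N)$, and let $\pi_v$ be the normal distribution with mean $v$ and covariance $\sigma^2I$. For $z\in R^d$ define

$$Z(z)=\#\{i\mid u_i\cdot z>s/2\}-(e-1)N\Pr[u\cdot z>s/2].$$

The binomial moment generating function gives $\mathbb Ee^{Z(z)}\le1$. By Fubini's theorem and Markov's inequality, $\int e^Z\,d\pi_0\le1/\delta'$ with probability at least $1-\delta'$. On this event, Jensen's inequality gives, for every $v$,

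$$\ln\frac1{\delta'}\ge\ln\int\exp\Big(Z-\ln\frac{d\pi_v}{d\pi_0}\Big)d\pi_v\ge\int Z\,d\pi_v-\frac{|v|^2}{2\sigma^2}.$$

For fixed $u$ in the unit ball and $z$ drawn from $\pi_v$, the variable $u\cdot z$ is normal with mean $u\cdot v$ and variance at most $\sigma^2$. If $u\cdot v>s$, it exceeds $s/2$ with probability at least $1/2$. If $u\cdot v\le0$, it does so with probability at most $e^{-s^2/(8\sigma^2)}=1/N$. Since $e-1\le2$,

$$\int Z\,d\pi_v\ge\tfrac12\#\{i\mid u_i\cdot v>s\}-2\big(N\Pr[u\cdot v>0]+1\big).$$

The lemma follows from the last two displays and $|v|^2/(2\sigma^2)=4|v|^2\ln N/s^2$. ∎

## LIST OF REFERENCES

1. Charnes, A., W. W. Cooper and G. H. Symonds, "Cost Horizons and Certainty Equivalents: An Approach to Stochastic Programming of Heating Oil," Management Science, 4, 235-263 (1958).

2. Allen, F. M., and R. N. Braswell, "Chance-Constrained Linear Programming with Distribution-Free Constraints," Technical Report No. 59, Project THEMIS, University of Florida, 1971.

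3. Hong, L. J., Z. Huang and H. Lam, "Learning-Based Robust Optimization: Procedures and Statistical Guarantees," Management Science, 67, 3447-3467 (2021).

4. Mammarella, M., V. Mirasierra, M. Lorenzen, T. Alamo and F. Dabbene, "Chance-Constrained Sets Approximation: A Probabilistic Scaling Approach," Automatica, 137, 110108 (2022).

5. de Farias, D. P., and B. Van Roy, "On Constraint Sampling in the Linear Programming Approach to Approximate Dynamic Programming," Mathematics of Operations Research, 29, 462-478 (2004).

6. Bertsimas, D., V. Gupta and N. Kallus, "Data-Driven Robust Optimization," Mathematical Programming, 167, 235-292 (2018).

7. Rockafellar, R. T., and S. Uryasev, "Optimization of Conditional Value-at-Risk," Journal of Risk, 2, 21-41 (2000).

8. Nemirovski, A., and A. Shapiro, "Convex Approximations of Chance Constrained Programs," SIAM Journal on Optimization, 17, 969-996 (2006).

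9. Chen, R., and N. Jiang, "Tightening CVaR Approximations via Scenario-Wise Scaling for Chance-Constrained Programming," arXiv:2603.27957 (2026).

10. Campi, M. C., and S. Garatti, "A Sampling-and-Discarding Approach to Chance-Constrained Optimization: Feasibility and Optimality," Journal of Optimization Theory and Applications, 148, 257-280 (2011).

11. Lauer, F., "Margin-Based Scenario Approach to Robust Optimization in High Dimension," IEEE Transactions on Automatic Control, doi:10.1109/TAC.2024.3393790 (2024).

12. Luedtke, J., and S. Ahmed, "A Sample Approximation Approach for Optimization with Probabilistic Constraints," SIAM Journal on Optimization, 19, 674-699 (2008).

13. Dutta, K., and S. Dutta, "Centerpoints, Tverberg Partitions and Colorful Choices via Forster Decomposition," arXiv:2612.19446 (2026).

14. Tukey, J. W., "Non-Parametric Estimation II. Statistically Equivalent Blocks and Tolerance Regions - The Continuous Case," Ann. Math. Stat., 18, 529-539 (1947).

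15. Maronna, R. A., "Robust M-Estimators of Multivariate Location and Scatter," Annals of Statistics, 4, 51-67 (1976).

16. Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform Sampling for Matrix Approximation," Proceedings of ITCS, 2015.

17. Dunagan, J., and S. Vempala, "Optimal Outlier Removal in High-Dimensional Spaces," Journal of Computer and System Sciences, 68, 335-373 (2004).

18. Cherapanamjeri, Y., "Computing Approximate Centerpoints in Polynomial Time," Proceedings of FOCS, 2024.

19. Tropp, J. A., "User-Friendly Tail Bounds for Sums of Random Matrices," Foundations of Computational Mathematics, 12, 389-434 (2012).

20. Gao, C., L. Shan, V. Srinivas and A. Vijayaraghavan, "Computing High-Dimensional Confidence Sets for Arbitrary Distributions," arXiv:2504.02723 (2025).

21. Gao, C., L. Shan, V. Srinivas and A. Vijayaraghavan, "Learning Confidence Ellipsoids and Applications to Robust Subspace Recovery," arXiv:2512.16875 (2025).

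22. Boucheron, S., O. Bousquet and G. Lugosi, "Theory of Classification: A Survey of Some Recent Advances," ESAIM: Probability and Statistics, 9, 323-375 (2005).

23. Langford, J., and J. Shawe-Taylor, "PAC-Bayes and Margins," Advances in Neural Information Processing Systems, 15 (2002).

24. McAllester, D., "Simplified PAC-Bayesian Margin Bounds," Proceedings of COLT, 2003.
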